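# Sharp Calibration of Nonparametric Scan Statistics on Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give matching upper and lower estimates for the quantity used to calibrate nonparametric scan statistics on Erdős–Rényi graphs. This quantity, $\alpha'(N,\alpha)$, is the null expectation of the largest fraction of $\alpha$-significant nodes in a connected set of $N$ nodes. Wang, Neill, and Chen (2022) bounded it from below by a percolation argument and left tightness open. For $n$ nodes, mean degree $d$ and giant component fraction $\zeta$, we prove that $N\alpha'$ is approximated by
$$\min\Big\{N,\ \zeta\alpha n,\ \frac{N\log d+\log n}{\log(1/\alpha)}\Big\}$$
for all $N$ at once. Up to an additive constant, the relative error vanishes whenever $d/\alpha\to\infty$, and its rate is optimal. For fixed $d$ and $\alpha$, we identify the exact limit when $\log n\ll N\ll n$ and give a stronger explicit lower bound at linear sizes.

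## 1 Introduction

Disease surveillance and event detection often come down to finding a connected part of a graph with unusually many small p-values. Nonparametric scan statistics (McFowland, Speakman, and Neill 2013; Chen and Neill 2014) score a subgraph by comparing its fraction of significant nodes with the significance level $\alpha$. Wang, Neill, and Chen (2022) showed that this comparison is miscalibrated, and replaced $\alpha$ by the expected maximum fraction $\alpha'(N,\alpha)$. Because simulating $\alpha'$ is expensive, they also proved closed-form lower bounds. Any gap between such a bound and $\alpha'$ leaves the statistic miscalibrated, so the true value matters. Our **key contributions** are:

- We prove a two-sided law for $\alpha'$ on Erdős–Rényi graphs. It covers every subgraph size, sparse and dense graphs, and every level with $\alpha n\to\infty$ (Theorem 1).
- For fixed degree and level, we find the exact limit of $\alpha'$ when $\log n\ll N\ll n$, and enclose it between explicit bounds (Theorem 2).
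- At linear sizes we give a stronger explicit lower bound (Theorem 3). It follows that, away from the extreme sizes, the percolation bound is tight only where it equals 1 (Corollary 2).

## 2 Related Work

*Scan statistics over connected sets* were analysed on lattices by Arias-Castro, Candès, and Durand (2011) and Arias-Castro and Grimmett (2013). Chitra et al. (2021) studied the bias of the Gaussian scan. To our knowledge, the bounds of Wang, Neill, and Chen (2022) are the best available for $\alpha'$, and no matching upper bound was known.

*Optimal random subtrees* appear in several other models. Gandolfi and Kesten (1994) proved a law of large numbers for greedy lattice animals. Kučera et al. (1986) studied Steiner tree algorithms on random graphs. The closest analogue of Theorem 1 is due to Bollobás et al. (2004): in the complete graph with exponential edge weights, connecting $k=o(n)$ terminals costs $(1+o(1))(k-1)\log(n/k)/n$. In our unweighted setting path lengths are integers, while the optimal cost per significant node need not be, so a different construction is required. The recursion behind Theorem 2 is of the kind used for minimum-weight trees (Aldous 1998) and parking on trees (Bahl, Barnet, and Junge 2019; Aldous et al. 2022).

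*Our proofs* borrow four ideas:

- the depth-first search lemma of Ben-Eliezer, Krivelevich, and Sudakov (2012);
- caterpillars built by alternately expanding and intersecting neighborhoods (Bhaskara et al. 2010);
- the comparison argument of McDiarmid (1980);
- the embedded branching process for branching random walks (Biggins 1977).

## 3 Limitations of the Percolation Bound

Let $G$ be an Erdős–Rényi graph with $n$ nodes and edge probability $p=d/n$, where $d>1$. Under the null hypothesis, each node is *significant* with probability $\alpha\in(0,1)$, independently of everything else. Let $N_\alpha(S)$ count the significant nodes in $S$, and let $n_1$ be the size of the largest component. For $1\le N\le n_1$, define
$$M_N=\max_{S\text{ connected},\,|S|=N}N_\alpha(S),\qquad \alpha'(N,\alpha)=\frac{\mathbb E[M_N\mid G]}{N}.$$
Put $\phi(x)=1-e^{-dx}$. We write $\phi^j$ for its $j$-th iterate and $\zeta=\zeta(d)$ for its positive fixed point. Logarithms are natural, "w.h.p." means with probability tending to 1 as $n\to\infty$, and
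$$\mathrm{KL}(a,\alpha)=a\log\frac a\alpha+(1-a)\log\frac{1-a}{1-\alpha}.$$

Up to the negligible difference between $np$ and $(n-1)p$, Theorem 2 of Wang, Neill, and Chen (2022) is the asymptotic bound
$$\alpha'(N,\alpha)\ \ge\ \min\Big\{1,\ \frac{\alpha n}{N}\,\phi\Big(\frac Nn\Big)\Big\}.\tag{1}$$
Its proof joins significant nodes through *randomly chosen* non-significant ones. The scan chooses these connectors optimally, and the difference can be large. For example, take $\alpha=d^{-3/2}$ with $d$ a large constant, and $\log n\ll N\ll n$. Then (1) gives $d^{-1/2}$, whereas the true value tends to $2/3$ as $d$ grows.

## 4 Sharp Estimates of $\alpha'(N,\alpha)$

### 4.1 A Law for All Subgraph Sizes

Define
$$\Psi(N)=\min\Big\{N,\ \zeta\alpha n,\ \frac{N\log d+\log n}{\log(1/\alpha)}\Big\},\qquad \Lambda=\log\frac d\alpha .$$

**Theorem 1.** *For every $d_0>1$ there is a constant $C$ with the following property. Let $d=d(n)\ge d_0$ and $\alpha=\alpha(n)$ satisfy $\alpha n\to\infty$ and $\Lambda\ge C$. Then w.h.p., simultaneously for all $1\le N\le n_1$, both $M_N$ and $N\alpha'(N,\alpha)$ differ from $\Psi(N)$ by at most*
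$$\Big(C\,\frac{\log\Lambda}{\Lambda}+o(1)\Big)\Psi(N)+C.$$

*Proof.* See Appendix A.

When $d\alpha<1$, the expression (1) is at most $d\alpha$. The correct density is about $\log d/\log(1/\alpha)$, and it persists until the significant nodes of the giant component are nearly exhausted. For $N\log d\gg\log n$, our proof finds the required subgraphs in polynomial time.

The theorem also gives the null value of the uncalibrated Berk–Jones score. This score is $\Phi_{BJ}(S)=|S|\,\mathrm{KL}(N_\alpha(S)/|S|,\alpha)$ if $N_\alpha(S)>\alpha|S|$, and zero otherwise.

**Corollary 1.** *If $d\ge d_0>1$, $\alpha\to0$ and $\alpha n\to\infty$, then w.h.p. the maximum of $\Phi_{BJ}$ over connected sets is $(1+o(1))\,\zeta\alpha n\log(1/\alpha)$. Every maximizer contains a $1-o(1)$ fraction of the significant nodes of the giant component.*

*Proof.* See Appendix C.

Wang, Neill, and Chen observed such oversized maximizers in simulations.

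### 4.2 The Exact Limit at Sublinear Sizes

Now fix $d>1$ and $\alpha$. Give the nodes of a Galton–Watson tree with Poisson$(d)$ offspring independent Bernoulli$(\alpha)$ marks $\xi_v$. For $a\in[0,1]$, the *weight* of a node set is $\sum_v(\xi_v-a)$. Let $X_a$ be the supremum of the weights of finite rooted subtrees, with the empty tree allowed. Truncating by depth shows that $X_a$ is the increasing limit of variables satisfying
$$X^{(0)}=0,\qquad X^{(j+1)}\overset{\mathrm d}{=}\Big(\xi-a+\sum_{i=1}^{\mathrm{Poisson}(d)}X_i^{(j)}\Big)^+,\tag{2}$$
where all variables on the right are independent. Set $a_*=\inf\{a: X_a<\infty\text{ almost surely}\}$.

**Theorem 2.** *Fix $d>1$ and $\alpha\in(0,1)$. If $N/\log n\to\infty$ and $N/n\to0$, then $M_N/N$ and $\alpha'(N,\alpha)$ converge in probability to $a_*$. If $d\alpha\ge1$, then $a_*=1$. Otherwise $d\alpha<a_*<1$ and*
$$\log d\ \le\ \mathrm{KL}(a_*,\alpha)\ \le\ \log d+1-d\alpha.\tag{3}$$

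*Proof.* See Appendix B.

This shows that the rate $\log\Lambda/\Lambda$ in Theorem 1 cannot be improved. Fix $d$ and let $\alpha\to0$. Theorem 1 gives $a_*=O(1/\Lambda)$, and (3) gives $\log d\le a_*\log(a_*/\alpha)$. Hence $a_*$ exceeds $\log d/\log(1/\alpha)$ by a factor of at least $1+(1-o(1))\log\Lambda/\Lambda$.

### 4.3 An Explicit Lower Bound at Linear Sizes

**Theorem 3.** *Fix $d>1$, $\alpha\in(0,1)$, an integer $h\ge1$, and $u>0$ with $\alpha\phi(u)<u<\zeta$. Put*
$$\sigma(u,h)=u-e^{-d}\big(u-\alpha\phi(u)\big)+\alpha\sum_{j=2}^h j\big(\phi^j(u)-\phi^{j-1}(u)\big).$$
*Then w.h.p., for all $N$ with $\sigma(u,h)\,n\le N\le n_1$,*
$$\frac{\alpha n}{N}\,\phi^h(u)-o(1)\ \le\ \alpha'(N,\alpha)\ \le\ \frac{\alpha n}{N}\,\zeta+o(1).$$

*Proof.* See Appendix C.

The two sides meet as $h\to\infty$. So $\alpha'\to\alpha\zeta/s$ whenever $N/n\to s$ with $\sigma(u,\infty)<s<\zeta$. Theorems 2 and 3 also answer the tightness question for (1).

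**Corollary 2.** *Fix $d>1$ and $\alpha\in(0,1)$, and let $N/\log n\to\infty$ and $N/n\to s\in[0,\zeta)$. If the right side of (1) has a limit smaller than 1, then w.h.p. $\alpha'(N,\alpha)$ exceeds that limit by a positive constant.*

*Proof.* See Appendix C.

## 5 Numerical Comparison

The table evaluates the proved bounds on $\alpha'$ as $n\to\infty$, at level $\alpha=0.01$. Intervals are rounded outward. No simulation is involved.

| $d$ | Subgraph size | Bound (1) | New interval | Source |
|---|---|---|---|---|
| 50 | $\log n\ll N\ll n$ | 0.50 | $[0.91,\,0.98]$ | Theorem 2 |
| 10 | $\log n\ll N\ll n$ | 0.10 | $[0.64,\,0.81]$ | Theorem 2 |
| 10 | $N=0.032n$ | 0.086 | $[0.311,\,0.313]$ | Theorem 3, $u=0.01$, $h=3$ |

## 6 Limitations and Conclusions

Our results concern Erdős–Rényi graphs only, and we have not optimized the constant in Theorem 1. For fixed $d$ and $\alpha$, the limit $a_*$ is given by a recursion rather than in closed form. At logarithmic and intermediate linear sizes with fixed parameters, we obtain bounds but not an exact limit.

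In summary, we have determined $\alpha'$ to first order as $d/\alpha\to\infty$, with an optimal error rate. The percolation bound can fall short by an unbounded factor, because it ignores the scan's freedom to choose the connecting nodes.

# Technical Appendix

Appendix A proves Theorem 1, Appendix B proves Theorem 2, and Appendix C proves Theorem 3 and the corollaries.

## A Proof of Theorem 1

### A.1 Preliminaries

Write
$$k=\alpha n,\quad D=\log d,\quad L=\log\frac1\alpha,\quad \beta=\max\Big\{1,\frac LD\Big\},\quad \mu_N=\frac{ND+\log n}{L}.$$
Thus $\Lambda=D+L\le2\log n$. Let $T$ be the set of significant nodes and $U$ its complement. W.h.p. $|T|=(1+o(1))k$.

Throughout Appendix A, implied constants depend only on $d_0$, and inequalities are asserted for large $\Lambda$ and $n$. When we distinguish cases for the parameters, we pass to subsequences.

The inequality $1-e^{-y}\ge y/(1+y)$ gives $1/\phi(x)\le 1/(dx)+1$. Therefore, for every $d>1$,
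$$\frac1{\phi^j(x)}\le\frac{1}{d^jx}+\frac d{d-1}.\tag{4}$$

**Lemma 1.** *If $d\ge d_0$ and $k\to\infty$, then w.h.p. the largest component has $(\zeta+o(1))k$ significant nodes and every other component has $o(k)$. Also, w.h.p. $\mathbb E[M_N\mid G]\le(\zeta+o(1))k$ for all $N$.*

*Proof.* By Erdős and Rényi (1960), w.h.p. $n_1=(\zeta+o(1))n$ and the second largest component has size $n_2=o(n)$. Given $G$, the count in the largest component is $\mathrm{Bin}(n_1,\alpha)$. Let $Y$ be the largest count in any other component. Summing second moments over those components gives $\mathbb E[Y^2\mid G]\le k+k^2n_2/n=o(k^2)$. All the claims follow. ∎

**Lemma 2** (Ben-Eliezer, Krivelevich, and Sudakov 2012). *Suppose a digraph on $m$ nodes has an arc from $A$ to $B$ whenever $A$ and $B$ are disjoint sets of size $t$. Then it has a directed path with at least $m-2t$ nodes.*

*Proof.* Run depth-first search until the finished and unvisited sets have equal size. No arc leads from the former to the latter, so both have size less than $t$. The remaining nodes form the stack, which is a path. ∎

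### A.2 The Upper Bound

Let $2\le m\le N$. If $M_N\ge m$, then $G$ contains a tree on $j\le N$ nodes with $m$ distinguished significant nodes that include all its leaves. Every undistinguished node occurs in the Prüfer code of this tree. So on given node sets there are at most $\frac{(j-2)!}{(m-2)!}j^{m-2}$ such trees. Their expected number in $G$ is at most
$$\frac{n^j}{m!\,(j-m)!}\cdot\frac{(j-2)!}{(m-2)!}\,j^{m-2}\,\alpha^mp^{j-1}
=nd^{j-1}\alpha^m\binom{j-2}{m-2}\frac{j^{m-2}}{m!}
\le\frac{nd^N\alpha^m}{j^2}\Big(\frac{eN}m\Big)^{2m}.$$
Summing over $j\ge2$ gives
$$\mathbb P(M_N\ge m)\le\exp\big(L\mu_N-mL+2m\log(eN/m)\big).\tag{5}$$

If $L\le D$, then $\mu_N\ge N$, and Lemma 1 with $M_N\le N$ proves the upper bound. So assume $L>D$, which implies $L>\Lambda/2$.

Put $\delta=12\log\Lambda/\Lambda$, and consider pairs with $N\ge m>(1+\delta)\mu_N+1$. For these, $eN/m\le eL/D\le\Lambda^2$. Also $(1+\delta)(L-5\log\Lambda)\ge L$. Hence the exponent in (5) is at most
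$$L\mu_N-m(L-5\log\Lambda)-m\le -L/2-m.$$
Each $m$ occurs in at most $mL/D$ such pairs, and only if $m\ge(\log n)/L$. Therefore
$$\mathbb E\max_N\big(M_N-(1+\delta)\mu_N-1\big)^+\le\frac{Le^{-L/2}}{D}\sum_{m\ge(\log n)/L}m^2e^{-m}.$$
Both factors are bounded. Their product tends to zero because $\max\{L,(\log n)/L\}\ge\sqrt{\log n}$.

By Markov's inequality, w.h.p. both $M_N$ and $\mathbb E[M_N\mid G]$ are at most $(1+\delta)\mu_N+2$ for all $N$. Lemma 1 and $M_N\le N$ complete the upper bound.

### A.3 Chains of Significant Nodes

Fix an integer $R$ that is large in terms of $d_0$. Assume $\Lambda\ge R$, and put $\varepsilon=1/R+\log\Lambda/\Lambda$. We will prove that w.h.p.
$$M_N\ge(1-O(\varepsilon))\Psi(N)-O(1)\quad\text{for all }N\le n_1.\tag{6}$$

This implies the lower bound for $M_N$. Apply (6) with $R=\min\{\lfloor\Lambda\rfloor,R_1\}$, which takes finitely many values for fixed $R_1$, and let $R_1\to\infty$ slowly. It also implies the lower bound for $\mathbb E[M_N\mid G]$, since an event of probability $1-o(1)$ has w.h.p. conditional probability $1-o(1)$ given $G$.

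A *$c$-chain* is a sequence of distinct significant nodes in which, for every $j$, any $j$ consecutive terms lie in a connected set of at most $c(j+20)$ nodes.

**Lemma 3.** *W.h.p. there is a $c$-chain of length at least $(1-O(\varepsilon))\zeta k$ with $c\le(1+O(\varepsilon))\beta$.*

*Proof.* Condition on $T$, with $|T|=(1+o(1))k$. We use the following fact twice.

$(*)$ Suppose a graph on $m\to\infty$ nodes has independent edges, each absent with probability at most $e^{-2R^2/m}$. Then w.h.p. it has a path with at least $(1-3/R)m$ nodes.

Indeed, the hypothesis of Lemma 2 with $t=\lceil m/R\rceil$ fails with probability at most $3^me^{-2m}$.

**Case 1: $d\alpha\ge\Lambda^3$.** Here $p|T|\ge2R^2$. Applying $(*)$ to $G[T]$ gives a 1-chain of the required length.

**Case 2: $d\le\Lambda^{10}$.** Here $\alpha\le\Lambda^{10}e^{-\Lambda}$ and $\beta=L/D$. We grow disjoint trees around the significant nodes and then join their last generations.

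*Growth.* Put $b=\lceil\Lambda^2\alpha^{-1/2}\rceil$, $n'=\lceil(1-1/\Lambda)n\rceil$, $d'=(1-1/\Lambda)d$ and $\psi(x)=1-e^{-d'x}$. Let $(Z_j)$ be a Galton–Watson process with $\mathrm{Bin}(n',p)$ offspring, and let $x_0=1/(\Lambda b)$. Since $1-(1-px)^{n'}\ge\psi(x)$, iterating the generating function gives
$$\mathbb P(Z_h\ge b)\ge\mathbb E\big[1-(1-x_0)^{Z_h}\big]-bx_0\ge\psi^h(x_0)-1/\Lambda.$$

By (4) for $d'$, after $\lceil\log(\Lambda b)/\log d'\rceil$ iterations the value is at least a constant $c_0=c_0(d_0)>0$. We may take $c_0\le\zeta(d')/2$.

By concavity, each further iteration multiplies the distance to $\zeta(d')$ by at most the slope of the chord of $\psi$ over $[c_0,\zeta(d')]$. This slope is less than 1, continuous in $d'$, and at most $d'e^{-c_0d'}$. It is therefore at most $d^{-\kappa}$ for some $\kappa=\kappa(d_0)>0$. So $\lceil\log\Lambda/(\kappa D)\rceil$ further iterations bring the distance down to $1/\Lambda$.

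Finally, $\zeta(d')\ge\zeta-O(1/\Lambda)$, because the derivative of $\zeta$ with respect to $\log d$ is bounded. Each rounding costs at most $1\le10\log\Lambda/D$. We obtain an integer $h$ with
$$h\le\frac{L/2+O(\log\Lambda)}{D},\qquad\mathbb P(Z_h\ge b)\ge\zeta-O(1/\Lambda).$$

*Embedding.* Run a breadth-first search of depth at most $h$ from each node of $T$ in turn. Each expanded node tests its edges to exactly $n'$ unused nodes of $U$, and nodes become used when discovered. As soon as a generation has $b$ nodes, stop, declare success, and call these nodes the *front*.

At most $2k(hb+1)\le n/(2\Lambda)$ nodes are significant or ever used, so $n'$ unused nodes are always available. The searches are thus independent stopped copies of $(Z_j)$. W.h.p. the number of successes is $m\ge(1-O(\varepsilon))\zeta k$.

Front nodes are never expanded, so all pairs between distinct fronts are untested. Two fronts are non-adjacent with probability $(1-p)^{b^2}\le e^{-\Lambda^4/k}\le e^{-2R^2/m}$, independently over pairs. By $(*)$, there is a sequence of at least $(1-3/R)m$ significant nodes with consecutive distances at most $2h+1$. This is a $(2h+1)$-chain, and $2h+1\le(1+O(\varepsilon))\beta$.

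**Case 3: $d>\Lambda^{10}$ and $d\alpha<\Lambda^3$.** Here $\Lambda/3\le L\le\Lambda$. If $d>1/(\Lambda\alpha)$, delete edges at random to reduce $d$ to $1/(\Lambda\alpha)$. This divides $d$ by at most $\Lambda^4$, and the new value of $L/D$ is $1+O(\varepsilon)$. Keeping the original $\Lambda$, we may therefore assume
$$\Lambda^6\le d\le\frac1{\Lambda\alpha},\qquad\beta=L/D.$$
We construct a chain of length at least $(1-4/R)k$.

*Expansion.* Put $t=\lceil k/R^2\rceil$ and $d_1=(1-2/\Lambda)d$. Let $\Gamma(A)$ be the set of nodes of $U$ with a neighbor in $A$. W.h.p. every node set $A$ with $|A|\ge t$ satisfies
$$|\Gamma(A)|\ge\min\{d_1|A|,\ n/(2\Lambda)\}.\tag{7}$$

To see this, first let $t\le|A|=a\le n/(d\Lambda)$. Then $|\Gamma(A)\setminus A|$ is binomial with mean between $(1-1/\Lambda)da$ and $da$. By Chernoff's bound, it is below $d_1a$ with probability at most $e^{-da/(2\Lambda^2)}$. There are at most $(en/t)^a\le e^{2\Lambda a}$ such sets, so the union bound applies. For larger $A$, use a subset of size $\lfloor n/(d\Lambda)\rfloor\ge\lfloor k\rfloor$.

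Also, w.h.p. any two disjoint sets of size at least $n/(2\Lambda)$ are adjacent, since $3^ne^{-dn/(4\Lambda^2)}\to0$. Together with (7), this shows that any two sets of size at least $t$ are at distance at most
$$2\lceil\log(n/t)/\log d_1\rceil+1\le6\beta.\tag{8}$$

*Blocks.* Fix disjoint sets $T_1,\dots,T_R\subseteq T$ of size $\lfloor|T|/R\rfloor$. For any subsets $T_i'\subseteq T_i$ of size at least $t$, start from $A_1=U$ and define, for $i=1,\dots,R$:

- $B_i$, the set of nodes of $A_i$ with a neighbor in $T_i'$;
- $s_i$, the least $s\ge0$ with $|\Gamma^s(B_i)|\ge\Lambda^3/p$ (stop if there is none);
- $A_{i+1}=\Gamma^{s_i}(B_i)$.

The set $A_i$ depends only on edges inside $U\cup T_1\cup\dots\cup T_{i-1}$. Given these, its nodes join $B_i$ independently, each with probability at least $1-e^{-pt}\ge pt/2$. Since $|A_i|\ge\Lambda^3/p$, Chernoff's bound gives
$$\mathbb P\big(A_i\text{ is defined and }|B_i|<pt|A_i|/4\big)\le e^{-\Lambda^3t/16}\le e^{-\Lambda k/16}.$$
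There are at most $R\,2^{|T|}$ choices of $i$ and the subsets. So w.h.p. none of these events occurs, and we may now choose the subsets adaptively.

In particular $|B_i|\ge\Lambda^3t/4\ge t$. As $\Lambda^3/p\le n/(2\Lambda)$, (7) shows that every $s_i$ exists. It also shows that each of the $s_i$ applications of $\Gamma$, except possibly the last, multiplies the size by at least $d_1$. The last starts from fewer than $\Lambda^3/p$ nodes, so it multiplies the size by at least $d_1/(2\Lambda^4)$. Using $pt\ge d\alpha/\Lambda^2$, we get
$$\frac{|A_{i+1}|}{|A_i|}\ge\frac{\alpha\,d_1^{\,s_i+1}}{8\Lambda^6}.$$
Multiply these inequalities over $u\le i<v$, and use $|A_v|/|A_u|\le d/\Lambda^3\le d_1$. This yields
$$\sum_{i=u}^{v-1}(s_i+1)\le c_1(v-u)+1,\qquad c_1=\frac{L+7\log\Lambda}{\log d_1}=(1+O(\varepsilon))\beta.$$

Pick $w_R\in B_R$ and trace backwards. This gives nodes $w_i\in B_i$, a walk of length $s_i$ from $w_i$ to $w_{i+1}$, and neighbors $z_i\in T_i'$ of $w_i$. Call $(z_1,\dots,z_R)$ a *block*. Any segment $z_u,\dots,z_v$ lies in a connected set of at most $c_1(v-u)+3$ nodes.

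*Linking.* Extract blocks repeatedly, taking $T_i'$ to be the part of $T_i$ not yet in a block. This produces at least $\lfloor|T|/R\rfloor-t$ disjoint blocks. Their connecting walks may overlap, which only reduces sizes.

Draw an arc from one block to another if the last node of the former is within distance $6\beta$ of the first node of the latter. By (8) and Lemma 2, some directed path contains at least $\lfloor|T|/R\rfloor-3t$ blocks. Concatenating them gives at least $(1-4/R)k$ significant nodes.

Any $j$ consecutive terms meet at most $j/R+2$ blocks. They therefore lie in a connected set of size at most
$$c_1j+(j/R+2)(3+6\beta)\le(c_1+9\beta/R)(j+20).$$
This is the required chain. ∎

### A.4 Completing the Lower Bound

By Lemma 1, the chain lies in the largest component, where a connected set can be enlarged to any size up to $n_1$. Initial segments of the chain give
$$M_N\ge(1-O(\varepsilon))\min\{N/\beta,\ \zeta k\}-21\quad\text{for all }N\le n_1.$$
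This proves (6) if $L\le D$, if $\log n\le4L$, or if $ND\ge R\log n$.

It remains to treat $D<L<\frac14\log n$ and $N\le\log^2n$. Put
$$m=\min\Big\{N,\ \Big\lfloor\frac{ND+(1-1/R)\log n}{L}\Big\rfloor-2\Big\}.$$
Let $I$ be the set of $i\in\{1,\dots,N\}$ with $\lfloor im/N\rfloor>\lfloor(i-1)m/N\rfloor$. Then $|I|=m$, and any $j$ consecutive positions include at most $jm/N+1$ members of $I$. Let $W$ count the paths $(v_1,\dots,v_N)$ in $G$ with $v_i$ significant for all $i\in I$.

We bound the second moment of $W$. Fix an ordered path $P$ on $N$ nodes in the complete graph, and let $Q$ be a uniformly random one. Then
$$\frac{\mathbb EW^2}{(\mathbb EW)^2}\le\mathbb E_Q\big[p^{-e(Q)}\alpha^{-f(Q)}\big],$$
where $e(Q)$ counts common edges and $f(Q)$ counts common nodes whose position in $P$ belongs to $I$.

The intersection of $P$ and $Q$ is a disjoint union of subpaths of $P$, with single nodes allowed. The probability that $Q$ contains given disjoint subpaths with $j_1,\dots,j_r$ nodes is at most $\prod_i2N(n-N)^{-j_i}$. So a subpath with $j$ nodes contributes a factor of at most
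$$2N(n-N)^{-j}p^{1-j}\alpha^{-jm/N-1}\le4N\,\frac p\alpha\,\max\{1,e^{mL-ND}\}\le4Nn^{-1/R}.$$
The last step uses $p/\alpha\le e^{2L}/n$, the bound $L<\frac14\log n$, and the choice of $m$.

There are at most $N^2$ subpaths, so the ratio is at most $(1+4Nn^{-1/R})^{N^2}$. Chebyshev's inequality gives $\mathbb P(W=0)=O(N^3n^{-1/R})$. Summing over $N\le\log^2n$ shows that w.h.p. $M_N\ge m$ for all these $N$. This proves (6) and Theorem 1. ∎

## B Proof of Theorem 2

Since $0\le M_N/N\le1$, its convergence in probability implies that of $\alpha'$. In $G$, the weight of $S$ is $N_\alpha(S)-a|S|$. Constants may now depend on $d$, $\alpha$ and $a$.

### B.1 The Upper Bound

There is nothing to prove if $a_*=1$. Otherwise fix $a\in(a_*,1)$ and let $f(x)=\mathbb P(X_a>x)$, which tends to zero. If a child of the root has value above $x+1$, then $X_a>x$. Hence $f(x)\ge\phi(f(x+1))$. Choose $x_0\ge0$ with $1/f(x_0)\ge1+d/(d-1)$. Then (4) gives $f(x_0+j)\le d^{-j}$.

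To transfer this tail bound, first use edge probability $p'=1-e^{-p}$. Fix a node $v$, and let $\mathcal T$ be the tree of self-avoiding paths from $v$ in the complete graph. Each tree containing $v$ lifts to a rooted subtree of $\mathcal T$ that uses at most one copy of each node and edge. Let $\mathcal E$ be the event that some lift has all its edges present and weight above $x$.

Initially, all copies of a node or edge share one Bernoulli variable. We replace these shared variables, one at a time, by independent copies. Given all other variables, $\mathcal E$ is certain, impossible, or equivalent to the event that some copy in a fixed nonempty set equals 1. So no replacement decreases $\mathbb P(\mathcal E)$.

After all replacements, the root's cluster is dominated by the marked Poisson$(d)$ tree, because Bernoulli$(p')$ is dominated by Poisson$(p)$. Thus the original probability of $\mathcal E$ is at most $f(x)$.

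When $G(n,p)$ is thinned to $G(n,p')$, any given tree survives with probability at least $(1-p/2)^n\ge e^{-d}$. Therefore
$$\mathbb P(G\text{ has a connected set of weight}>x_0+j)\le e^dn\,d^{-j}.$$
So w.h.p. $M_N\le aN+O(\log n)$ for all $N$. Now let $a\downarrow a_*$.

### B.2 The Lower Bound

Fix $0\le a<a_*$, and write $\mathbb P(X_a=\infty)=2q>0$. Choose $h$ with $q\,d^h\,\mathbb P(\mathrm{Poisson}(d)\ge2)>2$. Call a rooted subtree *heavy* if it has at most $\ell$ nodes and weight at least $h+1$. Choose $\ell$ so large that a heavy subtree exists with probability at least $q$.

A *round* starts from a node called a *seed* and reveals its first $h+1$ generations. For each node at depth $h$ with at least two children, it then checks whether the first child roots a heavy subtree. If so, the second child, which has not been expanded, becomes a new seed. In the Poisson tree, a round creates more than 2 seeds on average.

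Abort a round, creating no seeds, as soon as it has met $K$ nodes. For large $K$ the mean still exceeds 2. It now depends continuously on finitely many offspring probabilities. So it exceeds $3/2$ for $\mathrm{Bin}(\lceil(1-\eta)n\rceil,p)$ offspring, if $\eta>0$ is small and $n$ is large.

Run $r=\lfloor\eta n/(2K)\rfloor$ rounds in $G$. Each expanded node tests its edges to $\lceil(1-\eta)n\rceil$ unused nodes, and marks are revealed on discovery. Keep the seeds in a queue, and restart from an unused node whenever the queue is empty. At most $\eta n/2$ nodes are used, so this is always possible.

The numbers of seeds created are independent, identically distributed and bounded, with mean above $3/2$. By Hoeffding's inequality, w.h.p. the queue never empties after round $r/3$. Hence at least $r/2$ seeds descend from a single one.

Start with that seed and add its descendants in order of creation. With each, add the path from its parent seed and the associated heavy subtree. The heavy subtrees are disjoint from each other and from all the paths. Each addition therefore has nonnegative weight and at most $h+1+\ell$ nodes. It follows that $M_N\ge aN-O(1)$ for all $N\le r/2$. Now let $a\uparrow a_*$.

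### B.3 Bounds on the Limit

Suppose $\alpha<a<1$ and $\mathrm{KL}(a,\alpha)<\log d$. By Stirling's formula, $d^h\,\mathbb P(\mathrm{Bin}(h,\alpha)\ge ah)>1$ for some $h$. Descendants reached in $h$ steps along paths with at least $ah$ marks then form a supercritical branching process. On its survival, $X_{a'}=\infty$ for all $a'<a$. So $a_*\ge a$.

If $d\alpha\ge1$, this applies to every $a\in(\alpha,1)$, and $a_*=1$. If $d\alpha<1$, it gives the left inequality in (3). It also gives $a_*>d\alpha$, since $\mathrm{KL}(d\alpha,\alpha)<d\alpha\log d<\log d$.

For the right inequality, let $d\alpha<1$. Then $\log d+1-d\alpha<\log(1/\alpha)$, so some $a\in(\alpha,1)$ has $\mathrm{KL}(a,\alpha)=\log d+1-d\alpha$. Choose $\theta>0$ with $\mathbb Ee^{\theta(\xi-a)}=e^{-\mathrm{KL}(a,\alpha)}$, and let $g_j=\mathbb Ee^{\theta X^{(j)}}$. The positive part in (2) has an effect only when $\xi=0$. Hence
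$$g_{j+1}\le1-\alpha+d^{-1}\exp\big(d\alpha-1+d(g_j-1)\big).$$
Starting from $g_0=1$, induction gives $g_j\le1-\alpha+1/d$ for all $j$. So $X_a<\infty$ almost surely, and $a_*\le a<1$. ∎

## C Proofs of Theorem 3 and Corollaries 1–2

**Proof of Theorem 3.** The upper bound is Lemma 1. For the lower bound, explore $G$ by expanding one waiting node per step, revealing its edges to all undiscovered nodes. Restart from a new node if none is waiting.

Whatever the order of expansion, the discovery times can be generated by independent geometric$(p)$ clocks, except at restart nodes. After $xn$ steps, $(\phi(x)+o(1))n$ clocks have rung, of which $(\alpha\phi(x)+o(1))n$ belong to significant nodes. This holds w.h.p. uniformly in $x$.

Since $\phi(x)>x$ on $(0,\zeta)$, no restart occurs between steps $o(n)$ and $(\zeta-o(1))n$. After discarding $o(n)$ nodes, we may work with a single exploration tree in the giant component.

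*The core.* For the first $un$ steps, give priority to significant nodes. Let $xn\le un$ be the last time at which no significant node was waiting. The number of significant nodes waiting at time $un$ is then $(g(u)-g(x)+o(1))n$, where $g(x)=\alpha\phi(x)-x$. This is $o(n)$, because $g$ is concave and $g(u)<0=g(0)$.

The expanded nodes thus include $(\alpha\phi(u)+o(1))n$ significant nodes and $(u-\alpha\phi(u)+o(1))n$ others. Each expansion discovers nothing with conditional probability at least $(1-p)^n=e^{-d}-o(1)$. So w.h.p. at least an $e^{-d}-o(1)$ fraction of the non-significant expanded nodes are childless. Delete them, and call the remaining expanded nodes the core. The core is connected.

*The layers.* Call the waiting nodes layer 1, and continue breadth-first. For $2\le j\le h$, layer $j$ contains $(\alpha(\phi^j(u)-\phi^{j-1}(u))+o(1))n$ significant nodes. Each can be joined to the core along the exploration tree by adding at most $j$ nodes.

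We obtain a tree with at most $(\sigma(u,h)+o(1))n$ nodes, of which at least $(\alpha\phi^h(u)-o(1))n$ are significant. Removing $o(n)$ leaves or enlarging the tree gives every required size. We pass to $\mathbb E[M_N\mid G]$ as in Appendix A.3. ∎

**Proof of Corollary 1.** We use the notation of Appendix A.1. For $a\ge\alpha$,
$$a\big(\log(a/\alpha)-1\big)\le\mathrm{KL}(a,\alpha)\le aL.$$
The right inequality gives $\Phi_{BJ}(S)\le N_\alpha(S)L$. Now take $N=\lceil\beta\zeta k\rceil=o(n)$. Theorem 1 gives $M_N=(1+o(1))\zeta k$. Since $\log\beta=O(\log L)$, the left inequality gives a score of at least $(1-o(1))\zeta kL$. Both claims now follow from Lemma 1. ∎

**Proof of Corollary 2.** If $s=0$, the limit of (1) is $d\alpha<1$, and Theorem 2 gives $a_*>d\alpha$.

If $s>0$, the limit is $\alpha\phi(s)/s<1$, so $\sigma(s,1)<s$. By continuity, some $u\in(s,\zeta)$ satisfies $\alpha\phi(u)<u$ and $\sigma(u,1)<s$. Theorem 3 then gives $\alpha'\ge\alpha\phi(u)/s-o(1)$, and $\phi(u)>\phi(s)$. ∎
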